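# The Prior Probability That a Tensor Product Closed Surface Is Embedded

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor products of the cyclic basis turn any array of control points into a smooth map from the torus to $\mathbb R^3$, and so give convenient priors for closed surfaces. The resulting surface, however, may pass through itself. In this article we ask how much prior mass lies on the surfaces that do not. For independent Gaussian control points of equal precision and degree $n$ in each variable, we show that this mass is $\exp\{-(\pi/6+o(1))\,n\log^2 n\}$. Under the double-shrinkage prior of Binette, Pati and Dunson it is far larger, namely $\exp\{-n^{2/3+o(1)}\}$. The first rate is attained by a surface folded until it fills a cube. The second is attained by inflating about $n^{1/3}$ rows and columns of the control net.

**Keywords:** Closed surfaces; Cyclic basis; Gaussian processes; Large deviations; Self-avoidance; Shrinkage priors.

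## 1. Introduction

Binette et al. (2020) model a closed surface as a tensor product in the cyclic basis of Róth et al. (2009), with Gaussian control points whose precisions are products of gamma variables. Periodicity is built into the basis, so the control points need no constraints. Their definition of a parametric surface also asks for injectivity, and so does the usual meaning of summaries that they propose, such as the interior volume and the number of holes. The basis does not provide injectivity. It is therefore natural to ask how likely a draw from the prior is to have it.

Several lines of work are related to this question. Lerario and Stecconi (2019) study the singularities of Gaussian polynomial maps of spheres. They find the order of the expected Betti numbers and show that local configurations have positive limiting probability. Kantor et al. (1986) introduced self-avoiding surfaces as a model for membranes. Mueller and Neuman (2021, 2022) prove bounds on the radius and partition function of a weakly self-avoiding Gaussian free field, when the dimension of the range is at most that of the domain. For Gaussian entire functions, the probability of a large disc without zeros was estimated by Sodin and Tsirelson (2005), and Nishry (2010) found the sharp constant. We know of no earlier determination of the decay rate of the probability that a Gaussian surface in $\mathbb R^3$ is embedded.

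We obtain this rate, including its constant, when the control points have equal precisions. The torus then contains about $n$ weakly dependent patches, so local obstructions can be expected to give only a bound $e^{-cn}$. The true exponent $(\pi/6)n\log^2n$ reflects competition for space between distant patches. For the double-shrinkage prior we determine the exponent up to a factor $(\log n)^{1/3}$, and we show that an embedded draw must contain an exponentially small precision.

## 2. Outline of the Problem

### 2.1. Terminology

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. On a circle or a torus, $|x-y|$ denotes the flat distance.

**Definition 1** *A continuous map $S:\mathbb T^2\to\mathbb R^3$ is embedded if it is injective. The set of embedded maps is denoted by $\mathcal E$.*

### 2.2. Cyclic Surfaces

Let $c_n=(2^nn!)^2/(2n+1)!$, and call $u_j=-2\pi j/(2n+1)$, $0\le j\le 2n$, the *nodes*. The cyclic surface of degree $n$ with control points $d_{jk}\in\mathbb R^3$ is
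$$S(u,v)=\sum_{j,k=0}^{2n}d_{jk}B_j(u)B_k(v),\qquad B_j(u)=c_n\cos^{2n}\frac{u-u_j}{2}.$$
We often use that $\cos^{2n}(t/2)\le e^{-nt^2/4}$ for $|t|\le\pi$.

### 2.3. Two Models for the Control Points

The double-shrinkage prior $\Pi_n$ is the law of $S$ when
$$d_{jk}=a_j\tilde a_kg_{jk},\qquad a_j=\tau_j^{-1/2},\quad \tilde a_k=\xi_k^{-1/2},$$
where $g_{jk}\sim\mathrm N(0,I_3)$ and $\tau_j,\xi_k\sim\mathrm{Ga}(\gamma_n,\beta)$ are all independent. We call $a_j,\tilde a_k$ the *scales*. Dilations preserve $\mathcal E$, so we take $\beta=1$. The equal-precision prior $\Pi_n^0$ is obtained by setting all scales equal to one.

Put $\lambda_k=\binom{2n}{n+k}/\binom{2n}{n}$. The formula $\lambda_k=\prod_{j=1}^{|k|}\{1-(2j-1)/(n+j)\}$ gives
$$\lambda_k\le e^{-k^2/(2n)},\qquad\text{and}\qquad \log\lambda_k=-k^2/n+o(1)\ \text{ for }|k|=O(\sqrt{n\log n}).\tag{1}$$
For $k\in\mathbb Z^2$ write $\lambda_k=\lambda_{k_1}\lambda_{k_2}$.

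**Lemma 2** *Under $\Pi_n^0$, the surface $S$ has the law of a constant multiple of the stationary field*
$$X(x)=n^{-1/2}\sum_{k\in\{-n,\dots,n\}^2}\lambda_kg_k\{\cos(k\cdot x)+\sin(k\cdot x)\},$$
*where the $g_k$ are independent $\mathrm N(0,I_3)$ vectors.*

**Proof** By the binomial theorem, $B_j(u)=(2n+1)^{-1}\sum_k\lambda_ke^{ik(u-u_j)}$. Hence $\sum_jB_j(u)B_j(u')=(2n+1)^{-1}\sum_k\lambda_k^2\cos k(u-u')$, and the two covariances are proportional. ■

## 3. Prior Mass of the Embedded Surfaces

### 3.1. General Notation

We write $\ell=\log n$ and take $n$ large throughout. Positive constants $c,C$ may change from line to line. Area or volume is denoted by $|\cdot|$.

Let $W$ be a centered Gaussian field with reproducing kernel Hilbert space (RKHS) $\mathbb H$, and let $\varphi\in\mathbb H$. We use three standard facts.

* **(G1)** For a symmetric Borel set $\mathcal C$, $P(W-\varphi\in\mathcal C)\ge e^{-\|\varphi\|_{\mathbb H}^2/2}P(W\in\mathcal C)$ (van der Vaart and van Zanten, 2008).
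* **(G2)** Let $L,L_\alpha$ be linear functionals with $L_\alpha\varphi=0$ for all $\alpha$. The conditional standard deviation of $LW$ given all $L_\alpha W$ is at least $|L\varphi|/\|\varphi\|_{\mathbb H}$. This follows by splitting off the component of $W$ along $\varphi$.
* **(G3)** Centered jointly Gaussian variables satisfy $P(|W_i|\le t_i\text{ for all }i)\ge\prod_iP(|W_i|\le t_i)$ (Šidák, 1967).

The RKHS of $X$ consists of the trigonometric polynomials of degree at most $n$ in each variable, with $\|\varphi\|_{\mathbb H}^2=n\sum_k|\hat\varphi(k)|^2/\lambda_k^2$.

### 3.2. Equal Precisions

The next lemma folds a torus tightly into a bounded region. It is a closed version of the snake maps used to embed one rectangle in another (see Guth, 2007).

**Lemma 3** *For each integer $K\ge2$ there is a smooth $F:\mathbb T^2\to\mathbb R^3$ such that, with constants independent of $K$,*
$$\|\partial^\alpha F\|_\infty\le C_\alpha K^{3|\alpha|}\ \text{ for all }\alpha,\qquad |F(x)-F(y)|\ge c\min\{K|x-y|,K^{-2}\}.$$

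**Theorem 4** *As $n\to\infty$,*
$$-\log\Pi_n^0(\mathcal E)=\Big(\frac\pi6+o(1)\Big)\,n\log^2n.$$

The constant has a simple interpretation. Each of $n$ patches can claim a volume of about $1/n$. Confining the fluctuations to a cube of side $n^{-1/3}$ costs $3\sum_k(\ell/3-|k|^2/n)_+\sim(\pi/6)n\ell^2$. The main work is to show that no other arrangement of the patches is cheaper.

### 3.3. Double Shrinkage

Given the scales, the variance of $S(u,v)$ may change by an exponential factor within one patch. We therefore need an obstruction that depends only on the direction of $S$. A branched double cover of a disc cannot be made injective by adding one coordinate, a familiar fact in the theory of projected embeddings (see Akhmetiev and Melikhov, 2017). We use the following stable form of it.

**Lemma 5** *Let $G_0(s,t)=(|s|-|t|,st)$ on $Q=[-3/4,3/4]^2$. There is $\epsilon_0>0$ such that no continuous map $(G,H):Q\to\mathbb R^2\times\mathbb R$ with $\|G-G_0\|_\infty\le\epsilon_0$ is injective.*

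**Definition 6** *An arc $I$ of length $10h$ is clean for $(a_j)$ if $a_j\cos^{2n}\{(u-u_j)/2\}\le e^{-nh^2/8}$ whenever $u\in I$ and $|u-u_j|\ge h$.*

**Proposition 7** *Let $n^{-3/7}\le h\le n^{-1/4}$, and fix scales that are all at least $1/n$. If $(a_j)$ has $N$ disjoint clean arcs and $(\tilde a_k)$ has $\tilde N$, then*
$$\Pi_n(\mathcal E\mid a,\tilde a)\le e^{-cN\tilde N}+e^{-n},$$
*where $c$ is an absolute constant.*

**Theorem 8** *Suppose $\gamma_*\le\gamma_n\le n^{1/4}$ for large $n$, where $\gamma_*>0$. Then, with constants depending only on $\gamma_*$,*
$$c\,(\gamma_nn)^{2/3}\le-\log\Pi_n(\mathcal E)\le C\,(\gamma_nn)^{2/3}(\log n)^{1/3}.$$

**Corollary 9** *Under the same assumption, there is $c>0$ such that*
$$\Pi_n\Big[\min_j\min(\tau_j,\xi_j)\le\exp\big\{-c\,n^{1/3}\gamma_n^{-2/3}(\log n)^{-1/3}\big\}\ \Big|\ \mathcal E\Big]\to1.$$

The proofs are given in the Appendix. Binette et al. (2020) take an increasing sequence $\gamma_n=O(\log^3n)$, for which Theorem 8 gives $\Pi_n(\mathcal E)=\exp\{-n^{2/3+o(1)}\}$. When $\gamma_n=\log^3n$, the precisions of a typical draw all agree up to a factor $1+o(1)$. The gap between Theorems 4 and 8 is thus produced by the tails of the hyperprior.

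## 4. Discussion

Restricting either prior to embedded surfaces by rejection is infeasible at large degree. In a hierarchical model, the restriction also multiplies the weight of degree $n$ by the probabilities found here, so a polynomial prior tail on $n$ becomes a stretched exponential one under double shrinkage. By Corollary 9, the restriction moreover forces some rows or columns to have enormous variance. These are statements about the prior, and they do not prevent a posterior from concentrating on embedded surfaces.

We have not removed the factor $(\log n)^{1/3}$ between the bounds in Theorem 8. We expect the larger exponent to be correct, since Proposition 7 ignores competition between patches. Unequal degrees and the geometry of the conditioned surface also remain to be studied.

## Appendix A.

Symbols introduced inside a proof are local to that proof.

### Proof of Lemma 3

For an integer $A\ge2$, consider the comb
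$$\big([0,1]\times[0,2K-1]\big)\cup\bigcup_{i=0}^{K-1}[0,A]\times[2i,2i+1].$$
Round each corner of its boundary, within distance $1/4$ of the corner, using one fixed smooth arc. This gives a simple closed unit-speed curve $\alpha_A$ of length $\asymp AK$. Let $\nu_A$ be its unit normal and put $\Gamma_A(s,r)=\alpha_A(s)+r\nu_A(s)$.

Up to congruence, only finitely many patterns occur within distance 2 of a lattice point. Hence there are absolute constants $r_0,c>0$ such that, for $|r|,|r'|\le r_0$, each derivative of $\Gamma_A$ is bounded uniformly in $A,K$ and
$$|\Gamma_A(s,r)-\Gamma_A(s',r')|\ge c\min\{|s-s'|+|r-r'|,1\}.\tag{2}$$

Write $\alpha_{K^2}=(\alpha^1,\alpha^2)$. Rescale $u$ and $v$ linearly to the arc lengths $s$ and $t$ of $\alpha_{K^2}$ and $\alpha_K$, so that $ds/du\asymp K^3$ and $dt/dv\asymp K^2$. Set
$$F(u,v)=\Big(K^{-2}\alpha^1(s),\ K^{-1}\Gamma_K\big(t,\tfrac{r_0}{2K}\alpha^2(s)\big)\Big).$$
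This map is bounded, and the chain rule gives the derivative bounds. By (2) with $A=K$, the distance $|F(x)-F(x')|$ is either at least $c/K$ or at least
$$cK^{-2}|\alpha_{K^2}(s)-\alpha_{K^2}(s')|+cK^{-1}|t-t'|.$$
Applying (2) with $A=K^2$ and $r=r'=0$ completes the proof. ■

### Proof of Theorem 4: lower bound on the probability

Fix a small $\epsilon>0$. Put $t=1/3+2\epsilon$ and $K=\lceil n^{1/6-\epsilon}\rceil$, and take $F$ from Lemma 3. Let $F^*$ be the part of its Fourier series with $|k|\le\sqrt n$. Since $|\hat F(k)|\le C_m(K^3/|k|)^m$ for every $m$, we have $\|F-F^*\|_{C^1}\le1/n$. By (1), $\|F^*\|_{\mathbb H}^2\le Cn$.

Consider the event that, whenever $\lambda_k\ge n^{-t}$, each coordinate of $\lambda_kg_k$ has modulus at most $n^{-t}$. It involves $O(n\ell)$ indices. By (1), minus the logarithm of its probability is
$$3\sum_k\big(t\ell-|k|^2/n\big)_++O(n\ell)=\Big(\frac{3\pi t^2}{2}+o(1)\Big)n\ell^2.$$
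Given this event, the coordinates of the $\lambda_kg_k$ are independent, symmetric and sub-Gaussian with parameter $\min(\lambda_k,n^{-t})$. By (1), $X(x)$ and $\nabla X(x)$ then have variance proxies $Cn^{-2t}\ell$ and $Cn^{1-2t}\ell^2$. Bernstein's inequality reduces their suprema to maxima over $O(n^2)$ points. With conditional probability at least $1/2$ we therefore have
$$\|X\|_\infty\le Cn^{-t}\ell=o(K^{-2}),\qquad\|\nabla X\|_\infty\le Cn^{1/2-t}\ell^{3/2}=o(K).$$

By (G1), the same bounds hold for $X-F^*$ with probability at least $\exp[-\{3\pi t^2/2+o(1)\}n\ell^2]$. When they do, Lemma 3 shows that $X$ is injective. Let $\epsilon\downarrow0$. ■

### Proof of Theorem 4: upper bound on the probability

We reveal $X$ on a sparse grid of lines and show that this fixes the vertical order of many small patches. Random sampling, in the manner of Clarkson and Shor (1989), then confines most patches to sets of volume about $1/n$. A Gaussian density bound finishes the argument, as in Nishry (2010).

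Fix $0<\delta<1/10$ and put
$$q=2\lfloor\delta\sqrt{n\ell}\rfloor,\qquad\rho=n^{-1/2}\ell^{-18},\qquad\kappa=e^{-\ell^3},\qquad\eta=e^{-\ell^4}.$$
Let $\Lambda$ be the set of $q^2$ points of $(2\pi/q)\mathbb Z^2$ in $\mathbb T^2$, and let $Q_x=x+[0,2\rho]^2$.

The function $D(u)=\sin(qu/2)/\{q\tan(u/2)\}$ is a trigonometric polynomial of degree $q/2$ and mean square at most $1/q$. It equals 1 at 0 and vanishes at the other multiples of $2\pi/q$. Let $r,s$ be fixed, and let $\varphi$ be a trigonometric polynomial of degrees at most $(rq/2,sq/2)$ whose modulus is bounded by a translate of $|D(u)D(v)|$. Then (1) gives
$$\|\varphi\|_{\mathbb H}\le n^{\delta^2(r^2+s^2)+o(1)}.\tag{3}$$

*Step 1. Most squares are good.* Define
$$f_0=1+\sum_{i=1}^3(X^i)^2,\quad f_1=\partial_uX^1,\quad f_2=\partial_vX^1,\quad f_3=\partial_uX^1\partial_vX^2-\partial_vX^1\partial_uX^2.$$
Call $x$ *regular* if $f_0(x)\le\ell^4$ and $|f_i(y)-f_i(x)|\le(|f_i(x)|+\kappa)/10$ for all $y\in Q_x$ and all $i$. Call $x$ *degenerate* if $|f_i(x)|<\kappa$ for some $i$. Call it *good* if it is regular and not degenerate.

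Let $\mathcal A=\{\sum_k\lambda_k|g_k|^2\le n\ell^3\}$. Translations rotate the pairs $(g_k,g_{-k})$, so $\mathcal A$ is translation invariant. Since $\mathrm E\exp(\sum_k\lambda_k|g_k|^2/4)\le e^{Cn}$, we have $P(\mathcal A^c)\le e^{-n\ell^3/5}$.

On $\mathcal A$, the mean of $|X|^2$ over the torus is at most $\ell^3$. Cauchy–Schwarz and (1) also give $|X|,|\nabla X|\le n^2$ at complex points whose coordinates have imaginary parts at most $20/\sqrt n$ in modulus. By Cauchy's estimates, the Taylor polynomials of $X$ and the $f_i$ of degree $m=\lceil\ell^4\rceil$, at any real point, have error at most $\eta$ within distance $2/\sqrt n$.

Divide the torus into squares with side between $1/(2\sqrt n)$ and $1/\sqrt n$. Let $p$ be such a Taylor polynomial of $f_i$ on one of them, and put $L=\sqrt n\,\ell^{17}$. A nonzero polynomial $p_0$ of one variable and degree at most $m$ satisfies $|p_0'|\le L|p_0|$ outside the $m/L$-neighborhood of its roots. Apply this on horizontal and vertical lines to the $O(m^2)$ partial derivatives of $p$. Outside a proportion $O(m^4\sqrt n/L)=O(1/\ell)$ of the square, we obtain $|\partial^\alpha p(x)|\le L^{|\alpha|}|p(x)|$ for every $\alpha$. At such points,
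$$|p(y)-p(x)|\le(e^{4L\rho}-1)|p(x)|=O(1/\ell)\,|p(x)|\qquad(y\in Q_x).$$
Thus on $\mathcal A$ the irregular points form a proportion $O(1/\ell)$ of the torus.

The field conditioned on $\mathcal E\cap\mathcal A$ is still stationary. By Markov's inequality, with conditional probability at least $1/2$, at most $\delta q^2$ points of $\Lambda$ are irregular.

Next, the function $D(u)\sin(qu/2)D(v)$ has gradient $(q/2,0)$ at the origin and gradient zero on the rest of $\Lambda$. By (G2), (3) and symmetry, each first partial derivative of $X^i$ at a point of $\Lambda$ has conditional standard deviation at least 1, given all the others. So a point of $\Lambda$ is degenerate with probability at most $3\sqrt\kappa$, given the gradients at the other points. For $f_3$, this is seen by discarding the event $|f_1|<\sqrt\kappa$ and integrating over $\partial_vX^2$. The probability that at least $\delta q^2$ points are degenerate is therefore at most $2^{q^2}(3\sqrt\kappa)^{\delta q^2}\le e^{-n\ell^3}$.

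Let $\mathcal E^*$ be the part of $\mathcal E\cap\mathcal A$ on which the set $G$ of good points of $\Lambda$ has at least $(1-2\delta)q^2$ elements. We have shown that
$$P(\mathcal E)\le2P(\mathcal E^*)+3e^{-n\ell^3/5}.\tag{4}$$

*Step 2. Good patches are graphs.* Let $X\in\mathcal E^*$ and $x\in G$. On $Q_x$ we have $|X|<2\ell^2$ and $f_i/f_i(x)\in[4/5,6/5]$. In particular $X^1$ is strictly monotone in each variable, so each of its level sets in $Q_x$ is a connected arc or a point. Along such an arc,
$$|dX^2/dv|=|f_3/f_1|\ge\kappa/(2n^2),\qquad|du/dv|\le2n^2/\kappa.$$

Suppose the values of $(X^1,X^2)$ at $y,y'\in Q_x$ are at distance $t$. Move $y'$ straight toward a corner where $X^1$ is extreme, until it reaches the level set of $y$. This takes a distance of at most $2t/\kappa$. The displayed bounds then give $|y-y'|\le C(n^2/\kappa)^3t$.

It follows that $(X^1,X^2)$ maps $Q_x$ homeomorphically onto the closure of a Jordan domain $\Omega_x$. The patch $X(Q_x)$ is the graph of a function $H_x$ on $\overline\Omega_x$ with Lipschitz constant at most $e^{4\ell^3}$. Sort $G$ into classes according to $\lfloor\log_2|\Omega_x|\rfloor$. There are $O(\ell^3)$ classes.

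*Step 3. A grid determines the vertical order.* Let $Y$ be the restriction of $X$ to all lines on which $u$ or $v$ lies in $(2\pi/q)\mathbb Z+\{0,\rho,2\rho\}$. These lines bound $Q_x$ and cut it into four subsquares. Let $\Sigma_x$ be the image under $(X^1,X^2)$ of their intersection with $Q_x$.

For $x\in G$, the value of $Y$ determines $\Sigma_x$, the domain $\Omega_x$, the class of $x$, and $H_x$ on $\Sigma_x$. Since the Jacobian $f_3$ varies by a factor of at most $3/2$, each of the four Jordan domains forming $\Omega_x\setminus\Sigma_x$ has area at most $|\Omega_x|/3$.

We claim that, for distinct $x,x'$ in one class, $Y$ also determines the sign of $H_x-H_{x'}$ on $\Omega_x\cap\Omega_{x'}$. Let $U$ be a component of this intersection. Since $X$ is injective, the sign is constant on $\overline U$. It suffices to show that $\overline U$ meets $\Sigma_x\cap\Sigma_{x'}$.

The domain $U$ is bounded and simply connected, so $\partial U$ is a connected subset of $\partial\Omega_x\cup\partial\Omega_{x'}$. If it meets both curves, it meets their intersection, and we are done. Otherwise, say, $\partial U\subset\partial\Omega_x$, and then $U=\Omega_x\subset\Omega_{x'}$. If $\partial\Omega_x$ missed $\Sigma_{x'}$, then $\Omega_x$ would lie in one of the four subdomains of $\Omega_{x'}$. This would give $|\Omega_x|\le|\Omega_{x'}|/3$, which is impossible within a class. The claim follows.

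*Step 4. Confinement.* Let $R\subset G$. For $x\in G$ and $w\in\Omega_x$, consider the heights $H_{x'}(w)$, where $x'\in R$ is in the class of $x$ and $w\in\Omega_{x'}$. Let $H_x^+(w)$ be the smallest of them strictly above $H_x(w)$, and $H_x^-(w)$ the largest strictly below. If there is no such height, use $\pm2\ell^2$.

Choose $R$ by keeping each point of $G$ independently with probability $\theta=\ell^{-12}$. Fix a class and a point $(w,z)$ lying on no patch. If the $i$th patch of the class above this point has index $x$, then $H_x^-(w)\le z$ requires that none of the first $i-1$ patches was kept. The same holds for patches below. So the expected number of $x$ in the class with $H_x^-(w)\le z\le H_x^+(w)$ is at most $2/\theta$. Integrate over $[-2\ell^2,2\ell^2]^3$ and sum over classes. By Markov's inequality, some $R$ satisfies
$$\#R\le3\theta q^2,\qquad\sum_{x\in G}\int_{\Omega_x}(H_x^+-H_x^-)\le C\ell^{21}.\tag{5}$$

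Give $X$ a *label* consisting of $G$, one such $R$, and the Taylor polynomials of $X$ of degree $m$ at each $x\in R$. The polynomials are written in the variable $\sqrt n(y-x)$, with coefficients rounded to multiples of $\eta^2$. Each has at most $e^{C\ell^{12}}$ possible values, so there are at most $e^{Cq^2}$ labels. Two maps with the same label differ by at most $C\eta$ on each $Q_x$ with $x\in R$. By Step 2, their height functions there differ by at most $C\eta e^{4\ell^3}\le n^{-3}$.

Fix a value of $Y$ and a label, and choose one map in $\mathcal E^*$ having both, if there is one. Using this map, define
$$V_x=\{(w,z):w\in\Omega_x,\ H_x^-(w)-n^{-3}\le z\le H_x^+(w)+n^{-3}\}.$$
By Step 3, every map in $\mathcal E^*$ with the same $Y$ and label has its patches in the same order. It therefore sends the interior of $Q_x$ into $V_x$ for all $x\in G$. By (5), $\sum_x|V_x|\le\ell^{22}$. Hence $|V_x|\le\ell^{22}/n$ for all $x$ in a set $G'\subset G$ with $\#G'\ge(1-3\delta)q^2$.

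*Step 5. The cost of confinement.* Put $t_1=0$, $t_2=\rho$, $t_3=2\rho$, and $t_r=\rho/r$ for $r\ge4$. Given $Y$, reveal $X$ successively at the points
$$x+(t_r,t_s),\qquad x\in G',\quad4\le r,s\le1/\delta,$$
in increasing order of $r+s$. Let
$$\varphi_r(u)=D(u-t_r)\prod_{r'<r}\sin\{q(u-t_{r'})/2\}.$$
The function $\varphi_r(u-x_1)\varphi_s(v-x_2)$ vanishes on the lines defining $Y$. It also vanishes at every point revealed before $x+(t_r,t_s)$, because such a point has a smaller $r$, a smaller $s$, or the same pair $(r,s)$ in another square. At $x+(t_r,t_s)$ its modulus is at least $c_\delta(q\rho)^{r+s}=n^{-o(1)}$.

By (G2) and (3), each coordinate of the newly revealed value has conditional standard deviation at least $n^{-\delta^2(r^2+s^2)-o(1)}$. The three coordinates are conditionally independent. So the value lies in $V_x$ with conditional probability at most
$$\min\big\{1,\ n^{-1+3\delta^2(r^2+s^2)+o(1)}\big\}.$$
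Multiply these bounds, sum over the $e^{O(n\ell)}$ labels, and integrate over $Y$. Since $q^2\sim4\delta^2n\ell$,
$$\liminf_{n\to\infty}\frac{-\log P(\mathcal E^*)}{n\ell^2}\ge4(1-3\delta)\,\delta^2\sum_{4\le r,s\le1/\delta}\{1-3\delta^2(r^2+s^2)\}_+.$$
As $\delta\downarrow0$, the right side tends to $\int_{\mathbb R^2}(1-3|y|^2)_+\,dy=\pi/6$. Together with (4), this proves the theorem. ■

### Proof of Lemma 5

We have $G_0(x)=G_0(y)$ exactly when $y=\pm x$. For $|e|=1/2$, the map $m\mapsto G_0(m+e)-G_0(m-e)$ on the disc $|m|\le1/4$ is therefore odd and has no zero on the boundary. By Borsuk's theorem its Brouwer degree at 0 is odd (see Deimling, 1985). By compactness, for small $\epsilon_0$ the same holds for $\Phi_e(m)=G(m+e)-G(m-e)$, for every such $e$.

Suppose $(G,H)$ is injective. Then $\Psi_e(m)=H(m+e)-H(m-e)$ is nonzero at every zero of $\Phi_e$. Let $d_\pm(e)$ be the degree of $\Phi_e$ at 0 on $\{|m|<1/4,\ \pm\Psi_e(m)>0\}$. By excision and homotopy invariance, both degrees are locally constant in $e$, hence constant.

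Now $(\Phi_{-e},\Psi_{-e})=-(\Phi_e,\Psi_e)$, and negation preserves the orientation of the plane. Thus $d_+=d_-$, and the total degree $d_++d_-$ is even. This is a contradiction. ■

### Proof of Proposition 7

We use a barrier argument in the sense of Nazarov and Sodin (2009). Total positivity of the kernel (cf. Pólya and Schoenberg, 1958) makes it uniform in the scales.

Identify a clean arc with $[0,10h)$, and let $J$ index the nodes in it. For $u\in[2h,8h]$ put
$$b_j(u)=a_j\cos^{2n}\frac{u-u_j}{2},\qquad w=\Big(\sum_{j\in J}b_j^2\Big)^{1/2},\qquad\chi_j=b_j/w.$$
The nearest node gives $w\ge1/(2n)$. Since the arc is clean,
$$\chi_j(u)\le n^{-10}\quad\text{whenever }|u-u_j|\ge h.\tag{6}$$

Write $\chi=(\chi_j)_{j\in J}$ and $K(u,u')=\langle\chi(u),\chi(u')\rangle$. Since $\log\cos$ is strictly concave, the $2\times2$ minors of $(\chi_j(u))$ are positive when nodes and arguments are both in increasing order. By the Cauchy–Binet formula, $K(u,s')/K(u,s)$ is strictly increasing in $u$ for $s<s'$. In particular,
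$$K(s,s')\le K(s,u)K(u,s')\qquad(s\le u\le s').\tag{7}$$

Fix a small absolute constant $\epsilon\le1/10$ and put $s_2=5h$. By (6), $K(s_2,s_2\pm3h)\to0$. So there are $s_1<s_2<s_3$ in $[2h,8h]$ with $K(s_1,s_2)=K(s_2,s_3)=\epsilon$. On $[s_1,s_3]$ define
$$f_i=K(\cdot,s_i),\qquad f=f_1+f_2+f_3,\qquad\sigma=\frac{f_3-f_1}{f},\qquad m=\frac{f_1+f_3}{f}.$$
By (7), $f\ge f_2\ge\epsilon$ and $K(s_1,s_3)\le\epsilon^2$. The ratio $f_1/f_2$ decreases, the ratio $f_3/f_2$ increases, and both equal $\epsilon$ at $s_2$. Hence $\sigma$ is strictly increasing, its range contains $[-3/4,3/4]$, and $\big|m-|\sigma|\big|\le2\epsilon$.

Make the same definitions, with tildes, on a clean arc for $(\tilde a_k)$. On $[s_1,s_3]\times[\tilde s_1,\tilde s_3]$ consider
$$W(u,v)=\sum_{j\in J,\,k\in\tilde J}\chi_j(u)\tilde\chi_k(v)g_{jk},\qquad\varphi=f\tilde f\cdot(m-\tilde m,\ \sigma\tilde\sigma,\ 1).$$
Each coordinate of $\varphi$ is a signed sum of at most nine products $f_i\tilde f_{i'}$, and each product has RKHS norm one. So $\varphi$ has bounded norm in the RKHS of $W$.

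If $u,u'$ lie on the same side of $s_2$, then (7) gives
$$|\chi(u)-\chi(u')|^2\le-2\log K(u,u')\le2|\log f_2(u)-\log f_2(u')|.$$
The rectangle therefore has $2^{-i}$-nets of size at most $C_\epsilon16^i$ in the canonical metric of $W$. Chain through these nets, starting from zero, and require each increment at level $i$ to be at most $c\epsilon^32^{-i/2}$. By (G3),
$$P(\|W\|_\infty\le\epsilon^3)\ge\prod_{i\ge0}P\big\{|\mathrm N(0,1)|\le c\epsilon^32^{i/2}\big\}^{C_\epsilon16^i}>0.$$
By (G1), the event $\|W-\varphi\|_\infty\le\epsilon^3$ has probability at least some $p>0$ that depends only on $\epsilon$.

Suppose this event occurs and all $|g_{jk}|\le n$. By (6), on the rectangle,
$$\frac{S}{c_n^2\,w\tilde w\,f\tilde f}=\big(G_0(\sigma,\tilde\sigma),1\big)+O(\epsilon).$$
For small $\epsilon$, Lemma 5 applies to $(S^1/S^3,S^2/S^3,S^3)$ in the coordinates $(\sigma,\tilde\sigma)$. Thus $S$ is not injective.

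The events attached to the $N\tilde N$ pairs of arcs involve disjoint sets of the $g_{jk}$, so they are independent. Therefore $\Pi_n(\mathcal E\mid a,\tilde a)\le(1-p)^{N\tilde N}+e^{-n}$. ■

### Proof of Theorem 8: upper bound on the probability

Write $\gamma=\gamma_n$ and $h=(\gamma n)^{-1/3}$. All scales are at least $1/n$, except with probability at most $e^{-n}$. The gamma density also gives
$$P(\log a_j>t)\le2e^{-2\gamma t}.\tag{8}$$
Call $j$ *heavy* if $\log a_j>nh^2/8$, and let $T$ be the sum of $\log a_j$ over heavy $j$. By (8),
$$\mathrm Ee^{\gamma T}\le(1+4e^{-\gamma nh^2/8})^{2n+1}\le2.$$
So $T\le nh/176$, except with probability at most $2\exp\{-(\gamma n)^{2/3}/176\}$.

For heavy $j$ put $r_j=(8\log a_j/n)^{1/2}>h$. An arc is clean if it stays at distance at least $r_j$ from every heavy node $u_j$. Take $\lfloor2\pi/(10h)\rfloor$ disjoint arcs of length $10h$. When $T\le nh/176$, those that are not clean have total length at most
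$$22\sum_{j\text{ heavy}}r_j\le\frac{22}{h}\sum_{j\text{ heavy}}r_j^2=\frac{176\,T}{nh}\le1.$$
At least $1/(2h)$ arcs are then clean. The same argument applies to $(\tilde a_k)$, and Proposition 7 gives $\Pi_n(\mathcal E)\le\exp\{-c(\gamma n)^{2/3}\}$. ■

### Proof of Theorem 8: lower bound on the probability

We inflate a sparse subnet of control points and arrange it so that, seen from the origin, the torus covers an annulus twice. One layer will be much farther away than the other.

Let $q$ be an even integer nearest to $(\gamma n/\ell)^{1/3}$. Put $h=2\pi/q$ and $M=nh^2/4$, so that $M\ge n^{1/6}$. We use the coordinate $y=u/h\in\mathbb R/q\mathbb Z$.

*Step 1. The event.* Define row sites $z\in\mathbb R/q\mathbb Z$ and numbers $\psi_z$ as follows.

| Type | Sites $z$ | $\psi_z$ |
|---|---|---|
| upper | $1,2,\dots,q/2-1$ | 8 |
| fold | $0,\ q/2$ | 5 |
| lower | $q/2+3,\dots,q-3$ | 0 |

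This arrangement is symmetric under $y\mapsto q/2-y$. The column sites are the $2q$ multiples of $1/2$, all with $\psi_z=0$. For each site select a node $\theta_z$ nearest to $zh$. For row sites put $\varrho_z=1+|z|/q$, where $|z|$ is the circular distance to 0. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and require that:

1. each selected scale lies between $e^{(20+\psi_z)M}$ and twice this number;
2. every other scale is at most $e^M$;
3. the vector $g_{jk}$ at row site $z$ and column site $z'$ is within $n^{-10}$ of $(\varrho_ze^{i\theta_{z'}},1)$;
4. every other $g_{jk}$ has norm at most $n$.

Each requirement in 1 has probability at least $e^{-C\gamma M}$, and each in 3 has probability at least $cn^{-30}$. Requirements 2 and 4 hold with probability tending to one, by (8) and the Gaussian tail bound. The event therefore has probability at least
$$\exp\{-C(\gamma qM+q^2\ell)\}\ge\exp\{-C(\gamma n)^{2/3}\ell^{1/3}\}.$$
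We show that $S$ is injective on it.

*Step 2. The weights.* For a row site $z$, let $\omega_z(u)$ be its scale times $\cos^{2n}\{(u-\theta_z)/2\}$. Put
$$w=\sum_z\omega_z,\qquad A=\log w,\qquad p_z=\omega_z/w,\qquad L_z=\omega_z'/\omega_z=-n\tan\frac{u-\theta_z}{2}.$$
Let $\mu(u)$ be the second largest of the $p_z(u)$, and let $e_z(y)=\psi_z-|y-z|^2$.

Everywhere, $\omega_z$ and $|\omega_z'|/n$ are at most $Ce^{(20+e_z)M}$. When $|y-z|\le4$, we have $\omega_z=e^{(20+e_z+o(1))M}$. The largest exponent $E(y)=\max_ze_z(y)$ lies in $[-4/9,8]$, and the second largest is at least $-2$. Hence
$$A=(20+E+o(1))M,\qquad\mu\ge e^{-11M}.$$

Call $z$ *active* at $y$ if $e_z(y)$ is at least the second largest exponent minus $1/2$. Active sites lie within distance 4 of $y$, so there are at most nine. On them, $L_z=O(nh)$, and $L_z$ increases with $z$ in steps of at least $cnh$. Inactive sites satisfy $p_z+|p_zL_z|\le e^{-M/3}\mu$, which makes them negligible in every estimate below. From $p_z'=\sum_{z'}p_zp_{z'}(L_z-L_{z'})$ and $A'=\sum_zp_zL_z$ we get
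$$\sum_z|p_z'|\le n\mu,\qquad|A'|\le n.\tag{9}$$

These estimates also hold for the columns, whose quantities we mark with tildes. There the largest exponent lies in $[-1/16,0]$ and the second largest is at least $-1/4$.

Let $\Delta$ be the distance from $u$ to $u'$ on the circle with length element $\mu\,du$. Define $\tilde\Delta$ from $v,v'$ and $\tilde\mu$ in the same way. The bounds on the column exponents and (9) give
$$|\tilde A(v)-\tilde A(v')|\le\min\{M/10,\ e^{M/3}\tilde\Delta\}.\tag{10}$$

Put $\zeta(v)=\sum_z\tilde p_z(v)e^{i\theta_z}=e^{iv}+O(h)$. Then
$$(\arg\zeta)'=\frac1{2|\zeta|^2}\sum_{z,z'}\tilde p_z\tilde p_{z'}(\tilde L_z-\tilde L_{z'})\sin(\theta_z-\theta_{z'})\ge\tilde\mu,$$
because active pairs contribute nonnegatively and the two largest weights contribute at least $cM\tilde\mu$. So $\arg\zeta$ is a homeomorphism of the circle, and
$$|\arg\zeta(v)-\arg\zeta(v')|\ge\tilde\Delta.\tag{11}$$

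*Step 3. The profile curve.* Put $\varrho(u)=\sum_zp_z(u)\varrho_z$. We claim that for all $u,u'$,
$$|\varrho(u)-\varrho(u')|\ge\Delta/8\quad\text{or}\quad|A(u)-A(u')|\ge\min\{M/3,\ e^{M/2}\Delta\}.\tag{12}$$
Near the fold site 0 we have
$$e_0-e_{-3}=6y+14,\qquad e_1-e_{-3}=8y+16,\qquad e_0-e_1=-2y-2.\tag{13}$$
Thus $E=5-y^2$ on $[-7/3,-1]$, while $E\ge4$ on $[-1,q/2+1]$ and $E\le0$ on $[q/2+7/3,\,q-7/3]$. Cover the circle by the arcs
$$I_+=[-1.9,\ q/2+1.9],\qquad I_-=[q/2+2.1,\ q-2.1]$$
and two *zones*, namely $[-2.2,-1.8]$ and its mirror image. There are four cases.

(a) *Both points lie in $I_+$, or both lie in $I_-$.* By (13), no lower site is active on $I_+$ and no upper site is active on $I_-$. On either arc, the active terms of
$$\varrho'=\tfrac12\sum_{z,z'}p_zp_{z'}(L_z-L_{z'})(\varrho_z-\varrho_{z'})$$
therefore all have one sign. The two largest weights contribute at least $cM\mu$ in modulus. So $|\varrho'|\ge\mu$, and the first alternative holds.

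(b) *Both points lie in the same zone.* By (13), the exponent of the fold site exceeds all others there by at least $0.8$. Hence $\mu\le e^{-M/2}$ and $|A'|\ge cnh\ge1$. The second alternative holds.

(c) *The points lie in different zones.* The two values of $\varrho$ are $1+o(1)$ and $3/2+o(1)$. Since $\Delta\le2$, the first alternative holds.

(d) *One point $y$ lies in an arc $I_\pm$ but in no zone, and the other point $y'$ is outside that arc.* For $I_-$ we have $E(y)\le0.16$ and $E(y')\ge0.59$. For $I_+$ we have $E(y)\ge1.76$ and $E(y')\le1.39$. In both cases $|A(u)-A(u')|\ge M/3$.

This proves (12).

*Step 4. Injectivity.* Write
$$S=c_n^2\,w(u)\tilde w(v)\big\{(\varrho(u)\zeta(v),1)+R(u,v)\big\}.$$
Since $w,\tilde w\ge e^{19M}$, the terms with an unselected row or column contribute at most $e^{-17M}$ to $R$ and to its gradient. Requirement 3 and (9) then give
$$|R|\le2n^{-10},\qquad|\partial_uR|\le2n^{-9}\mu,\qquad|\partial_vR|\le2n^{-9}\tilde\mu.$$
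Consequently
$$\frac{S^1+iS^2}{S^3}=\varrho\,\zeta\,e^{R_1},\qquad S^3=c_n^2\,e^{A+\tilde A+R_2},$$
where $|\partial_uR_i|\le n^{-8}\mu$ and $|\partial_vR_i|\le n^{-8}\tilde\mu$.

Suppose $S(u,v)=S(u',v')$. Comparing arguments in the first identity and using (11) gives $\tilde\Delta\le n^{-8}(\Delta+\tilde\Delta)$, so $\tilde\Delta\le2n^{-8}\Delta$. Comparing moduli and using $|\zeta'|\le n\tilde\mu$ gives
$$|\varrho(u)-\varrho(u')|\le n^{-6}\Delta.$$
The second identity and (10) give
$$|A(u)-A(u')|\le\min\{M/10,\ e^{M/3}\Delta\}+2n^{-8}\Delta.$$
These two bounds contradict (12) unless $\Delta=0$. Then $\tilde\Delta=0$ as well, and $(u,v)=(u',v')$. ■

### Proof of Corollary 9

Choose $h$ so that $h^{-2}=C_1(\gamma_nn)^{2/3}\ell^{1/3}$. If all scales lie in $[1/n,e^{nh^2/8}]$, every arc of length $10h$ is clean. By Proposition 7, the probability that $S$ is embedded and no scale exceeds $e^{nh^2/8}$ is at most $e^{-c/h^2}+2e^{-n}$. For large $C_1$, Theorem 8 shows that this is $o\{\Pi_n(\mathcal E)\}$. A scale above $e^{nh^2/8}$ corresponds to a value of $\tau_j$ or $\xi_j$ below $e^{-nh^2/4}$, which is the assertion. ■
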